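# The Sample Complexity of Two-Timescale Q-Learning in Zero-Sum Stochastic Games: Matching Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-timescale $Q$-learning is a payoff-based algorithm for zero-sum stochastic games with function approximation. Chen et al. (2023) proved that, with linear features, its last iterate reaches Nash gap $\epsilon$ after $\tilde O(\epsilon^{-11})$ samples, and left the improvement of this rate open. We show that the right exponent is $4$. On $2\times2$ games satisfying their assumptions, the expected Nash gap after $n$ samples is $\Omega(n^{-1/4})$. This holds for every temperature and every stepsize schedule with separated timescales, even one tuned to $n$. Constant stepsizes cannot sustain a better rate with or without separation. Conversely, under the same assumptions, the algorithm needs only $\tilde O(\epsilon^{-4})$ samples. This guarantee requires no projection and tolerates inherent Bellman error of order $\epsilon^2$.

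The lower bound rests on a convex reparametrization of the conserved energy of matching pennies, which compares the nonlinear dynamics pathwise with a linear filter. The upper bound uses a change of variable that averages out the error of the fast iterate.

## 1 Introduction

Independent learning in a stochastic game asks each player to reach equilibrium by observing only the state and its own actions and payoffs. For large state spaces, the players must also use function approximation. Chen et al. (2023) gave the first last-iterate finite-sample guarantee for dynamics of this kind in zero-sum games. In their algorithm, a fast iterate estimates a player's payoffs by temporal-difference (TD) learning, and a slow average of it determines a softmax policy.

Their analysis yields a sample complexity of $\tilde O(\epsilon^{-11})$. They conjectured that this is not tight, and listed a better rate and the removal of a projection step as open directions. The algorithm has a temperature and two stepsize sequences to tune, which raises the following question.

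> *What is the best rate that two-timescale $Q$-learning can attain?*

### 1.1 Main Contributions

**The Lower Bound.** Let $\alpha_k$ and $\beta_k$ be the fast and slow stepsizes, and let $\tau$ be the temperature. If $\beta_k\le\tau\alpha_k$, the worst-case expected Nash gap at time $n$ is $\Omega(n^{-1/4})$. The stepsizes need not be monotone or proportional, and they may depend on $n$. For constant stepsizes we drop the separation requirement and show that the gap cannot stay below this order from time $n$ on (Theorem 1).

**The Matching Upper Bound.** With $\tau\approx\epsilon$, $\alpha\approx\epsilon^2$ and $\beta\approx\epsilon^4$, the algorithm finds an $\epsilon$-Nash equilibrium with $\tilde O(\epsilon^{-4})$ samples (Theorem 2). The explicit dependence on the number of actions drops from polynomial to polylogarithmic. The projection may be omitted, and Bellman completeness need only hold approximately.

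**A Lyapunov Function for Lower Bounds.** A schedule may drive the iterates far from equilibrium, where linearization says nothing. We handle this with the function $\operatorname{arccosh}(\cosh z^1\cosh z^2)$. It is globally convex, behaves like a norm, and is conserved by the game's vector field (Section 5).

### 1.2 Related Work

**Last-Iterate Upper Bounds.** The closest work is Chen et al. (2023), whose algorithm and assumptions we adopt. We know of no later improvement of its rate and no lower bound for it. In tabular stochastic games, Cai et al. (2023) obtained polynomial rates for mirror-descent dynamics, and Chen et al. (2024) obtained $\tilde O(\epsilon^{-8})$ for smoothed best responses. Log-barrier methods attain $\tilde O(\epsilon^{-4})$ in matrix games (Fiegel et al., 2026) and in tabular stochastic games (Zhang, 2026). The latter also averages TD targets at rate $\epsilon^2$ and contracts policies at rate $\epsilon^4$. These results concern different algorithms and do not cover function approximation.

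**Lower Bounds.** Fiegel et al. (2025) proved lower bounds for all uncoupled algorithms with anytime guarantees. For the expected gap, their bound is $n^{-1/3}$ and is attained. It does not constrain the policy at a single known horizon. Theorem 1 gives a stronger bound for one algorithm, as Li et al. (2021) did for single-agent $Q$-learning. Muthukumar et al. (2020) showed qualitatively that action-sampling noise prevents certain no-regret learners from converging in $2\times2$ games. The conserved energy that we reparametrize is known from Mertikopoulos et al. (2018) and Bailey and Piliouras (2018).

**Stochastic Approximation.** Our upper bound combines four known tools:

- the Poisson equation (Benveniste et al., 1990);
- the decoupling of timescales (Konda and Tsitsiklis, 2004);
- the Kullback–Leibler Lyapunov function for entropy-regularized play (Leonardos et al., 2021; Cen et al., 2021);
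- self-bounding martingale estimates (Harvey et al., 2019).

Recent general results on nonlinear two-timescale schemes include Lamouri et al. (2026) and Singh et al. (2026). In our problem the smoothness constants grow as $\tau\to0$, and the exponent depends on tracking this growth.

**Outline.** Sections 2 and 3 describe the game and the algorithm. Section 4 states the results, Section 5 constructs the Lyapunov function for the lower bound, and Section 6 concludes. The appendices complete the proofs.

## 2 Problem Formulation

A zero-sum stochastic game has a finite state set $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, a transition kernel $p$, rewards $R_1=-R_2$ bounded by $1$ in absolute value, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$ and $A_{\max}=\max\{|\mathcal A^1|,|\mathcal A^2|,2\}$. The opponent of player $i$ is $-i$.

Let $U^i$ be player $i$'s discounted return from a fixed initial distribution. The Nash gap of a stationary joint policy is
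$$\mathrm{NG}(\pi)=\sum_{i=1,2}\Big\{\max_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})-U^i(\pi^i,\pi^{-i})\Big\}\le 2H .$$

For $v\in\mathbb R^{\mathcal S}$, let $\mathcal T^i(v)(s)$ be the matrix with entries
$$R_i(s,a^i,a^{-i})+\gamma\sum_{s'}p(s'\mid s,a^1,a^2)\,v(s').$$
Let $\mathcal B(v)(s)$ be the value of the matrix game $\mathcal T^1(v)(s)$. The operator $\mathcal B$ is a $\gamma$-contraction in the sup norm, and its fixed point $v_*$ is the value of the stochastic game (Shapley, 1953).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The map $\mathrm{clip}$ truncates each coordinate to $[-H,H]$.

## 3 The Learning Dynamics

Player $i$ has features $\phi^i(s,a)\in\mathbb R^{d_i}$ with $\|\phi^i(s,a)\|\le1$. They form the rows of a matrix $\Phi^i$, whose block at state $s$ is $\Phi^i_s$. For $\theta=(\theta^1,\theta^2)$, the policies are
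$$\pi^i_\theta(a\mid s)\propto\exp\big(\phi^i(s,a)^\top\theta^i/\tau\big).$$

**Algorithm 1** (Chen et al., 2023). Start from $w^i=\theta^i=0$ and $v_0^i=0$. For each $t=0,\dots,T-1$, run the following steps for $k=0,\dots,K-1$.

1. Set $\theta^i_{k+1}=(1-\beta_k)\theta^i_k+\beta_kw^i_k$.
2. Play $A^i_k\sim\pi^i_{\theta_{k+1}}(\cdot\mid S_k)$, and observe the reward $R_i$ and the next state $S_{k+1}$.
3. With $\phi=\phi^i(S_k,A_k^i)$, set $w^i_{k+1}=\mathrm{Proj}_M\big[w^i_k+\alpha_k\phi\,(R_i+\gamma v^i_t(S_{k+1})-\phi^\top w^i_k)\big]$.

After the inner loop, set $v^i_{t+1}(s)=\pi^i_{\theta_K}(s)^\top\mathrm{clip}(\Phi^i_sw^i_K)$. The next inner loop starts from $(w_K,\theta_K,S_K)$.

The output $\pi_{\rm out}$ is the final policy, and the number of samples is $n=TK$. The map $\mathrm{Proj}_M$ projects onto the ball of radius $M$, and $M=\infty$ means that there is no projection.

## 4 Last-Iterate Finite-Sample Analysis

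Let $P_\theta$ be the state transition matrix under $\pi_\theta$. The following assumption is that of Chen et al. (2023).

**Assumption 1.** Each $P_\theta$ is irreducible and aperiodic, with stationary distribution $\mu_\theta$. There are $C_0>0$, $\rho\in(0,1)$ and $\lambda>0$ such that, for all $\theta,s,k,i$,
$$\|P_\theta^k(s,\cdot)-\mu_\theta\|_{\rm TV}\le C_0\rho^k,\qquad \Sigma^i_\theta:=\mathbb E_{s\sim\mu_\theta,\,a\sim\pi^i_\theta(s)}\big[\phi^i(s,a)\phi^i(s,a)^\top\big]\succeq\lambda I .$$

Put $t_{\rm mix}=1+2C_0/(1-\rho)$. Their inherent Bellman error is
$$\mathcal E=\sum_{i=1,2}\ \sup_{v,\theta}\ \inf_{w}\ \max_s\big\|\Phi^i_sw-\mathcal T^i(v)(s)\,\pi^{-i}_\theta(s)\big\|_\infty ,$$
where $v$ ranges over the functions $s\mapsto\pi^i_{\theta'}(s)^\top\mathrm{clip}(\Phi^i_sw')$. They assume Bellman completeness, that is, $\mathcal E=0$.

### 4.1 The Lower Bound

The hard games have one state, $\gamma=0$, and actions $a,b\in\{-1,1\}$.

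- **Matching pennies** $\mathcal G_{\rm mp}$ has $R_1=ab$, $\phi^1(a)=a$ and $\phi^2(b)=b$.
- **The dominant-action game** $\mathcal G_\chi$, for $\chi\in(0,1]$, has $R_1=\chi a$, $\phi^1(a)=a$ and $\phi^2(b)=1$.

All of them satisfy Assumption 1 with $\lambda=1$. They also have $\mathcal E=0$, since the expected payoff of each action is proportional to its feature.

As $\gamma=0$, the outer loop has no effect. We therefore index the iterates and the deterministic stepsizes by the total number of samples. Let $W_n$ be the supremum of $\mathbb E[\mathrm{NG}(\pi_{\theta_n})]$ over these games.

**Theorem 1** (Proof in Appendix A). *There is an absolute constant $c_0>0$ such that the following hold for every $n\ge1$, $\tau>0$ and $M\in[1,\infty]$.*

1. *If $\alpha_k,\beta_k\in[0,1]$ and $\beta_k\le\tau\alpha_k$ for all $k<n$, then $W_n\ge c_0n^{-1/4}$.*
2. *If $\alpha_k\equiv\alpha$ and $\beta_k\equiv\beta$ for arbitrary $\alpha,\beta\in(0,1]$, then $\sup_{k\ge n}W_k\ge c_0n^{-1/4}$.*

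The condition in Part 1 says that the logits $\theta/\tau$ move on a timescale no faster than that of $w$. It is mild: the bound of Chen et al. (2023) contains the term $\beta/(\tau^3\alpha)$, so it is informative only under a much stronger separation. Part 2 includes the single-timescale choice $\beta=1$.

### 4.2 The Upper Bound

**Condition 1.** For parameters $\eta,\delta\in(0,1)$, we have $\tau\le1$ and $M\in[9H/\sqrt\lambda,\infty]$. The stepsizes are constant, and
$$\alpha\le\frac{\eta\tau^2}{\log(2TK^2/\delta)},\qquad \beta\le\eta\tau^2\alpha,\qquad K\ge\frac{13\log^2(1/\beta)}{\beta}.$$

**Theorem 2** (Proof in Appendix B). *There is an absolute constant $C_*$ with the following property. Let $\eta=(2Ht_{\rm mix}/\lambda)^{-C_*}$. If Assumption 1 and Condition 1 hold and $\mathcal E\le\eta\tau^2$, then with probability at least $1-\delta$,*
$$\mathrm{NG}(\pi_{\rm out})\le H^2\big(4\gamma^{T-1}+30\,\tau\log A_{\max}\big).$$

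The first term is the error of value iteration and the second is the softmax bias. Condition 1 makes all other errors smaller than the bias.

**Corollary 1.** *Suppose that Assumption 1 holds and $\mathcal E=0$, and let $\epsilon\in(0,1)$. Algorithm 1 attains $\mathbb E[\mathrm{NG}(\pi_{\rm out})]\le\epsilon$ with*
$$\tilde O\big(\mathrm{poly}(H,t_{\rm mix},1/\lambda)\,\epsilon^{-4}\big)$$
*samples, using a tuning with $\beta\le\tau\alpha$. Every tuning with $\beta_k\le\tau\alpha_k$ needs $\Omega(\epsilon^{-4})$ samples in the worst case.*

*Proof.* Take
$$\tau=\frac{\epsilon}{90H^2\log A_{\max}},\qquad \delta=\frac{\epsilon}{6H},\qquad T=1+\lceil H\log(12H^2/\epsilon)\rceil .$$
Let $\alpha=\eta\tau^2/\bar L$ and $\beta=\eta\tau^2\alpha$, where $\bar L$ is a large absolute multiple of $\log(2T/(\eta\tau\delta))$. With the smallest admissible $K$, Condition 1 holds, and Theorem 2 gives the upper bound. The lower bound is Theorem 1(1). ∎

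When $\mathcal E>0$, the same upper bound holds for every $\epsilon\ge90H^2\sqrt{\mathcal E/\eta}\,\log A_{\max}$.

**Remark.** The ratio $\beta/\alpha\lesssim\tau^2$ in Condition 1 matches the local stability threshold. In matching pennies, the linearized mean ODE has eigenvalues $s$ solving $(s+\alpha)(s+\beta)=\pm\mathrm i\,\alpha\beta/\tau$. One of them has positive real part exactly when $\alpha\beta>\tau^2(\alpha+\beta)^2$. We do not use this fact in the proofs.

## 5 Construction of the Lyapunov Function for the Lower Bound

### 5.1 The Dynamics as a Linear Filter

In the hard games every feature has square $1$. Algorithm 1 therefore becomes
$$\theta_{k+1}=(1-\beta_k)\theta_k+\beta_kw_k,\qquad w_{k+1}=(1-\alpha_k)w_k+\alpha_kX_k,\tag{1}$$
where $X_k^i=\phi^i(A^i_k)R_i$. All coordinates remain in $[-1,1]$, so the projection is inactive. Solving (1) gives
$$\theta_n=\sum_{j<n}\omega_{n,j}X_j,\qquad g_n:=\sum_{j<n}\omega_{n,j}\le1,$$
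with deterministic weights $\omega_{n,j}\ge0$. The dominant-action games force the total weight to be large compared with $\tau$.

**Lemma 1.** *$W_n\ge\frac15\big(1\wedge(\tau/g_n)\big)$, where $\tau/0=\infty$.*

*Proof.* In $\mathcal G_\chi$ we have $\theta^1_n=\chi g_n$, so the gap is $\chi(1-\tanh(\chi g_n/\tau))$. Take $\chi=1\wedge(\tau/g_n)$ and use $1-\tanh1>1/5$. ∎

Thus $W_n\le\epsilon$ requires $g_n/\tau\gtrsim1/\epsilon$. If the $X_j$ were independent random signs, the logits would then fluctuate by at least $g_n/(\tau\sqrt n)\gtrsim1/(\epsilon\sqrt n)$, which gives $\epsilon\gtrsim n^{-1/4}$. In matching pennies, however, $X_j$ depends on the iterates. The task is to show that this feedback cannot cancel the noise.

### 5.2 A Convex Energy

Consider $\mathcal G_{\rm mp}$, and let $z_k=\theta_k/\tau$ and $y_k=w_k/\tau$. Let $\mathcal F_k$ be the history before the actions at step $k$, which determines $z_{k+1}$. Then
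$$X_k=(A^2_k,-A^1_k),\qquad \mathbb E[X_k\mid\mathcal F_k]=(\tanh z^2_{k+1},-\tanh z^1_{k+1}).$$
The Nash gap at logits $z$ is $|\tanh z^1|+|\tanh z^2|$.

The mean feedback is tangent to the level sets of $\log\cosh z^1+\log\cosh z^2$. This energy is quadratic near the origin, so a lower bound on its mean does not give the right lower bound on the expected gap. We need a function with the same level sets that grows linearly and is still convex. Define
$$N(z)=\operatorname{arccosh}(\cosh z^1\cosh z^2).$$
This is the hypotenuse of a hyperbolic right triangle with legs $|z^1|$ and $|z^2|$. At the origin we use the subgradient $\nabla N(0)=(1,0)$.

**Lemma 2** (Proof in Appendix A.1). *The function $N$ is convex and has the following properties.*

1. *$|z^i|\le N(z)$, $|\partial_iN|\le1$ and $\|\nabla N\|\ge1$.*
2. *$|\tanh z^1|+|\tanh z^2|\ge\frac34(1\wedge N(z))$.*
3. *$D(z):=\langle\nabla N(z),z\rangle-N(z)\le N(z)\wedge2$.*
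4. *$z^\top\nabla^2N(z)\,z\le2$ for $z\ne0$.*

### 5.3 The Drift Inequalities

Write $N_k=N(z_k)$, $J_k=\langle\nabla N(z_k),y_k\rangle$ and $\xi_k=\langle\nabla N(z_{k+1}),X_k\rangle$.

**Proposition 1** (Proof in Appendix A.2). *In $\mathcal G_{\rm mp}$,*
$$\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad|\xi_k|\le2,\qquad\mathbb E[\xi_k^2\mid\mathcal F_k]\ge\operatorname{sech}^2N_{k+1}.\tag{2}$$
*For all stepsizes in $[0,1]$,*
$$N_n\ge\sum_{j<n}\omega_{n,j}\Big(\frac{\xi_j}\tau-2(1\wedge N_{j+1})\Big).\tag{3}$$
*If $\beta_k\le1/2$, then also*
$$N_{k+1}\ge(1-2\beta_k)N_k+\beta_kJ_k,\qquad J_{k+1}\ge(1-\alpha_k)J_k+\frac{\alpha_k\xi_k}\tau-4\beta_k.\tag{4}$$

These inequalities hold on every sample path. The feedback, whose size is $1/\tau$, has disappeared from them, while the noise of size $1/\tau$ remains.

## 6 Conclusion

Under the assumptions of Chen et al. (2023), the sample complexity of two-timescale $Q$-learning is $\tilde\Theta(\epsilon^{-4})$, and its projection step is unnecessary.

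The results have three limitations. First, Theorem 1 concerns this algorithm only. It does not cover varying temperatures, or varying stepsizes that violate $\beta_k\le\tau\alpha_k$. Second, the hard games have $\gamma=0$, and we do not determine the optimal dependence on $H$, $\lambda$ or $\mathcal E$. Third, Assumption 1 is restrictive. It fails for tabular features, because softmax probabilities can be arbitrarily small, so Theorem 2 does not subsume the tabular results cited above.

# Appendices

## A Proof of Theorem 1

In this appendix, $c$ denotes a positive absolute constant that may change from line to line.

### A.1 Proof of Lemma 2

Clearly $|z^i|\le N$. For $z\ne0$, differentiating $\log\cosh N=\sum_i\log\cosh z^i$ gives
$$\partial_iN=\frac{\tanh z^i}{\tanh N},\qquad \tanh N\cdot\nabla^2N=\operatorname{diag}(\operatorname{sech}^2z^i)-\operatorname{sech}^2N\;\nabla N\,\nabla N^\top .\tag{5}$$
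Since $\sinh^2z^1+\sinh^2z^2\le\sinh^2N$, we have $\sum_i(\partial_iN)^2\cosh^2z^i\le\cosh^2N$. By Cauchy–Schwarz,
$$\langle\nabla N,u\rangle^2\le\cosh^2N\sum_i(u^i)^2\operatorname{sech}^2z^i\qquad\text{for all }u\in\mathbb R^2.$$
Thus $\nabla^2N\succeq0$ away from the origin, and $N$ is convex by continuity.

Next,
$$\tanh^2N=1-\prod_i(1-\tanh^2z^i)\le\sum_i\tanh^2z^i.$$
Together with (5), this gives Part 1. It also gives Part 2, because $\tanh x\ge\frac34(1\wedge x)$ for $x\ge0$.

For Part 3, we have $D\le\|z\|_1-N$. Moreover, $\|z\|_1\le2N$, and $e^N\ge\cosh N\ge e^{\|z\|_1}/4$ gives $\|z\|_1-N\le\log4$.

For Part 4, (5) and $\tanh N\ge|\tanh z^i|$ give
$$z^\top\nabla^2N\,z\le\sum_{i:\,z^i\neq0}\frac{(z^i)^2}{|\sinh z^i|\cosh z^i}\le2.\qquad∎$$

### A.2 Proof of Proposition 1

By (5), $\nabla N(z_{k+1})$ is orthogonal to $\mathbb E[X_k\mid\mathcal F_k]$. If $z_{k+1}=0$, the latter vector vanishes. The two actions are conditionally independent, with variances $\operatorname{sech}^2z^i_{k+1}\ge\operatorname{sech}^2N_{k+1}$. Lemma 2(1) now gives (2).

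**Proof of (3).** Let $m_k=\langle\nabla N(z_k),y_k-z_k\rangle$ and $Q_k=N_k+m_k=J_k-D(z_k)$. By convexity,
$$N_{k+1}\ge N_k+\beta_km_k=(1-\beta_k)N_k+\beta_kQ_k.\tag{6}$$
The point $z_{k+1}$ lies on the segment from $z_k$ to $y_k$, and subgradients are monotone. Hence
$$\langle\nabla N(z_{k+1}),y_k-z_{k+1}\rangle\ge(1-\beta_k)m_k.$$
Adding this to (6) gives $\langle\nabla N(z_{k+1}),y_k\rangle-D(z_{k+1})\ge Q_k$. Since $y_{k+1}=(1-\alpha_k)y_k+\alpha_kX_k/\tau$, we obtain
$$Q_{k+1}\ge(1-\alpha_k)Q_k+\alpha_k\big(\xi_k/\tau-D(z_{k+1})\big).\tag{7}$$
Inequalities (6) and (7) have the same nonnegative coefficients as (1), and $N_0=Q_0=0$. So $N_n\ge\sum_j\omega_{n,j}(\xi_j/\tau-D(z_{j+1}))$. Lemma 2(3) gives (3).

**Proof of (4).** The first inequality follows from (6) and $D\le N$. For the second, suppose that $\beta_k>0$ and put $z^\circ=(1-\beta_k)z_k$, so that $\beta_ky_k=z_{k+1}-z^\circ$. Using convexity at $z_{k+1}$ and then (6),
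$$\beta_k\langle\nabla N(z_{k+1}),y_k\rangle\ge N_{k+1}-N(z^\circ)\ge\beta_kJ_k-\big[N(z^\circ)-N_k+\beta_k\langle\nabla N(z_k),z_k\rangle\big].$$
By Lemma 2(4), the function $x\mapsto N(xz_k)$ has second derivative at most $8$ on $[1/2,1]$. Taylor's theorem bounds the bracket by $4\beta_k^2$. Thus
$$\langle\nabla N(z_{k+1}),y_k\rangle\ge J_k-4\beta_k,$$
which also holds when $\beta_k=0$. The update for $y_{k+1}$ completes the proof. ∎

### A.3 Anti-Concentration

**Lemma 3.** *Let $Z=\sum_jb_j\xi_j$ be a finite sum with deterministic coefficients and $\sigma^2:=\sum_jb_j^2\le4$. Let $B$ satisfy $|B|\le4$ and $\mathbb E[Z\mid B]=0$.*

1. *If $\mathbb EB\ge0$ and $\mathbb EZ^2\ge\sigma^2/6$, then $\mathbb E[1\wedge(B+Z)_+]\ge c\sigma$.*
2. *If $\mathbb EB\ge1/4$, then $\mathbb E[1\wedge(B+Z)_+]\ge c$.*

*Proof.* Put $Y=B+Z$. In Part 1, Azuma's inequality gives $\mathbb EZ^4\le\sigma^4/c$, so $\mathbb E|Z|\ge c\sigma$ by Hölder's inequality. Jensen's inequality gives $\mathbb E|B|\le\mathbb E|Y|$. As $\mathbb EY\ge0$, it follows that $\mathbb E|Z|\le2\mathbb E|Y|\le4\mathbb EY_+$. In Part 2, $\mathbb EY_+\ge1/4$.

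In both cases $\mathbb EY_+\ge as$ for an absolute constant $a>0$, where $s=\sigma$ in Part 1 and $s=2$ in Part 2. For $x>0$,
$$Y_+\le(4+x)(1\wedge Y_+)+(Z-x)_+,\qquad \mathbb E(Z-x)_+\le\frac{\mathbb EZ^2}{4x}\le\frac{\sigma^2}x\le\frac{2s}x .$$
Taking $x=4/a$ proves both parts. ∎

We will also use the following consequence of (2):
$$\mathbb P(N_{j+1}\ge1)\le\tfrac12\quad\Longrightarrow\quad\mathbb E\xi_j^2\ge\tfrac12\operatorname{sech}^21>\tfrac15.\tag{8}$$

### A.4 Arbitrary Schedules: Proof of Part 1

Let $\epsilon=W_n$. We may assume $\epsilon\le1/100$. Lemma 1 gives
$$\tau\le5\epsilon g_n\le5\epsilon\le1/20.\tag{9}$$
In particular $\beta_k\le1/20$. From now on we work in $\mathcal G_{\rm mp}$.

**Step 1: Solving the drift inequalities.** Set $p_n=1$ and $r_n=0$, and define backward in time
$$p_k=(1-2\beta_k)p_{k+1},\qquad r_k=\beta_kp_{k+1}+(1-\alpha_k)r_{k+1},\qquad a_k=\alpha_kr_{k+1}.$$
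Since $\beta_k\le\tau\alpha_k$, induction gives $0\le r_k\le\tau$. Telescoping gives
$$\sum_{j=k}^{n-1}a_j=\frac{1-p_k}2-r_k\le\frac12.\tag{10}$$
By (4) and $\beta_k\le\tau\alpha_k$,
$$p_{k+1}N_{k+1}+r_{k+1}J_{k+1}\ge p_kN_k+r_kJ_k+a_k(\xi_k/\tau-4\tau).$$
Sum this from $k$ to $n-1$ and use (10). We obtain, for every $k\le n$,
$$N_n\ge B_k+Z_k-3\tau,\tag{11}$$
where
$$B_k=p_k(1\wedge N_k)+r_kJ_k+4\tau^2,\qquad Z_k=\sum_{j=k}^{n-1}\frac{a_j}\tau\,\xi_j .$$
We have $|J_k|\le2/\tau$, so $|B_k|\le4$. Taking expectations in (4) and using induction gives $\mathbb EJ_k\ge-4\tau$. Hence $\mathbb EB_k\ge p_k\,\mathbb E[1\wedge N_k]$. Finally, $\mathbb E[Z_k\mid B_k]=0$.

**Step 2: Choosing a time window.** Let $\sigma_k^2=\sum_{j=k}^{n-1}(a_j/\tau)^2$. Let $m$ be the smallest index with $p_m\ge1/2$ and $\sigma_m\le2$. Both conditions then hold at all later indices. We claim that
$$\sigma_m\ge1\wedge\frac1{30\,\epsilon\sqrt n}.\tag{12}$$
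At least one of the following three cases occurs.

- If $m>0$ and $\sigma_{m-1}>2$, then $\sigma_m^2\ge3$, because $a_{m-1}\le\tau$.
- If $m>0$ and $p_{m-1}<1/2$, then $p_m\le5/9$. By (10), $\sum_{j\ge m}a_j\ge2/9-1/20\ge g_n/6$.
- If $m=0$, then $p_k\ge1/2$ for all $k$. The weights $\omega_{n,j}$ arise from the same recursion as the $a_j$, with $1-\beta_k$ in place of $1-2\beta_k$. This replaces $p_k$ by a number that is at most $1\le2p_k$. Backward induction gives $\omega_{n,j}\le2a_j$, so $\sum_ja_j\ge g_n/2$.

In the last two cases, Cauchy–Schwarz gives $\sigma_m\ge g_n/(6\tau\sqrt n)$. Then (12) follows from (9).

**Step 3: The noise survives.** Suppose that $\mathbb P(N_k\ge1)>1/2$ for some $k\in(m,n]$. Then $\mathbb EB_k\ge1/4$, and Lemma 3(2) applies to $B_k+Z_k$. Otherwise, (8) gives $\mathbb EZ_m^2\ge\sigma_m^2/5$, and Lemma 3(1) applies to $B_m+Z_m$.

In either case, Lemma 2(2), (11), (12) and (9) give
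$$\tfrac43\epsilon\ \ge\ \mathbb E[1\wedge N_n]\ \ge\ c\Big(1\wedge\frac1{\epsilon\sqrt n}\Big)-15\epsilon .$$
Therefore $\epsilon\ge cn^{-1/4}$. ∎

### A.5 Constant Stepsizes: Proof of Part 2

Let $\epsilon=\sup_{k\ge n}W_k$. We may assume $\epsilon\le1/100$. Put $b=\alpha\wedge\beta$.

Here $\omega_{k,j}=f(k-2-j)$, where $f$ is the convolution of the geometric distributions on $\{0,1,\dots\}$ with parameters $\alpha$ and $\beta$. Since $f\le b$, we have $g_n\le1\wedge nb\le\sqrt{nb}$. Lemma 1 gives
$$\tau\le5\epsilon\sqrt{nb}.\tag{13}$$
The mean of $f$ is at most $2/b$. So at least half of its mass lies on at most $5/b$ integers, and $\sum_lf(l)^2\ge b/20$.

In $\mathcal G_{\rm mp}$, Lemma 2(2) gives $\mathbb E[1\wedge N_j]\le\frac43\epsilon$ for all $j\ge n$. By (8), $\mathbb E\xi_j^2\ge1/5$ for these $j$. Define
$$Z=\sum_{j<k}\frac{\omega_{k,j}}\tau\,\xi_j,\qquad\sigma^2=\sum_{j<k}\frac{\omega_{k,j}^2}{\tau^2}.$$
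As $k\to\infty$, the weights with $j<n$ vanish. Hence $\lim\sigma^2\ge b/(20\tau^2)$, and $\mathbb EZ^2\ge\sigma^2/6$ for large $k$.

Apply Lemma 3(1) with $B=0$, first multiplying $Z$ by $2/\sigma$ if $\sigma>2$. This gives $\mathbb E[1\wedge Z_+]\ge c(1\wedge\sigma)$. By (3),
$$\tfrac43\epsilon\ \ge\ \mathbb E[1\wedge N_k]\ \ge\ c(1\wedge\sigma)-\tfrac83\epsilon-o(1).$$
Letting $k\to\infty$ and using (13), we get $\epsilon\ge c\big(1\wedge\frac1{\epsilon\sqrt n}\big)$. Therefore $\epsilon\ge cn^{-1/4}$. ∎

## B Proof of Theorem 2

### B.1 Notation and Supporting Lemmas

The letter $C$ denotes a quantity of the form $(2Ht_{\rm mix}/\lambda)^{c'}$, where the absolute exponent $c'$ may change from line to line but does not depend on $C_*$. We write $O(x)$ for a vector of norm at most $Cx$. We take $C_*$ large enough to meet finitely many requirements of the form $C\sqrt\eta\le1$.

Put $L=\log(2TK^2/\delta)\ge1$ and $\varrho=H\sqrt{2/\lambda}$. Vectors without a player index are stacked over the two players, and the corresponding matrices are block diagonal.

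Fix an inner loop, condition on the history before it, and drop the index $t$. Call the loop *regular* if
$$\|w_0\|\le2\varrho,\qquad\|\theta_0\|\le2\varrho,\qquad\|v^1+v^2\|_\infty\le\tau/2.$$
Until Appendix B.4 we assume that the loop is regular.

Let $G_i(s)=\mathcal T^i(v^i)(s)$ and $q^i_\theta(s)=G_i(s)\pi^{-i}_\theta(s)$. The entries of $G_i(s)$ are bounded by $H$, and those of $G_1(s)+G_2(s)^\top$ by $\gamma\tau/2$. Let $\mu_0$ and $\Sigma_0$ correspond to $\theta=0$, the uniform policy. Define
$$\bar w^i(\theta)=(\Sigma^i_0)^{-1}\,\mathbb E_{s\sim\mu_0,\,a\sim\mathrm{Unif}}\big[\phi^i(s,a)\,q^i_\theta(s,a)\big],$$
$$d(\theta,\theta')^2=\sum_i\mathbb E_{s\sim\mu_0}\|\pi^i_\theta(s)-\pi^i_{\theta'}(s)\|_1^2 .$$

The least-squares map defining $\bar w^i$ has norm at most $\lambda^{-1/2}$ from $L^2(\mu_0\times\mathrm{Unif})$ to $\mathbb R^{d_i}$, and it sends $\Phi^iw$ to $w$. The softmax satisfies $\|\pi^i_\theta(s)-\pi^i_{\theta'}(s)\|_1\le\|\theta^i-\theta'^i\|/\tau$. Consequently,
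$$\|\bar w(\theta)\|\le\varrho,\qquad\|\Phi^i\bar w^i(\theta)-q^i_\theta\|_\infty\le C\mathcal E,\qquad\|\bar w(\theta)-\bar w(\theta')\|\le C\,d(\theta,\theta')\le\frac{C\|\theta-\theta'\|}\tau.\tag{14}$$

Brouwer's theorem gives a point $\theta_*=\bar w(\theta_*)$. Write $\pi_*=\pi_{\theta_*}$, and define
$$V(\theta)=\sum_i\mathbb E_{s\sim\mu_0}\mathrm{KL}\big(\pi^i_*(s)\,\|\,\pi^i_\theta(s)\big).$$
The auxiliary game $(G_1,G_2)$ is not exactly zero-sum. Centering $V$ at this game's own fixed point lets the entropy absorb the discrepancy.

**Lemma 4.** *Let $d=d(\theta,\theta_*)$. Then*
$$\nabla^2V\preceq I/\tau^2,\qquad\tau^2\|\nabla V\|^2\le d^2\le2V,\qquad V\le3\|\theta-\theta_*\|/\tau.$$
*Moreover, for every vector $b$,*
$$\langle\nabla V(\theta),\bar w(\theta)-\theta+b\rangle\le-V(\theta)+C(\mathcal E^2+\|b\|^2)/\tau^2 .$$

*Proof.* Let $\Delta\pi^i=\pi^i_\theta-\pi^i_*$. Then $\nabla_{\theta^i}V=\tau^{-1}\mathbb E_{\mu_0}[(\Phi^i_s)^\top\Delta\pi^i(s)]$. The Hessian is $\tau^{-2}$ times an average of feature covariances. Together with Pinsker's inequality, this gives the first two claims.

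The quantity $\langle\nabla V,\theta-\theta_*\rangle$ equals $V$ plus the corresponding sum of reverse divergences. It is therefore at least $V+d^2/2$. Since $d\le3$, this gives the third claim. By (14),
$$\tau\langle\nabla V,\bar w(\theta)-\theta_*\rangle\le\mathbb E_{\mu_0}\big[(\Delta\pi^1)^\top(G_1+G_2^\top)\Delta\pi^2\big]+C\mathcal Ed\le\tau d^2/4+C\mathcal Ed .$$
So the inner product in the last claim is at most $-V-d^2/4+C(\mathcal E+\|b\|)d/\tau$. Maximizing over $d$ completes the proof. ∎

Let $\Psi_\theta(s)$ be the block-diagonal matrix with blocks $\mathbb E_{a\sim\pi^i_\theta(s)}[\phi^i(s,a)\phi^i(s,a)^\top]$.

**Lemma 5.** *There are matrices $U_\theta(s)$ such that*
$$U_\theta(s)-\sum_{s'}P_\theta(s,s')U_\theta(s')=\Psi_\theta(s)-\Sigma_\theta .$$
*Both $U_\theta(s)$ and $\Sigma_\theta^{-1}$ are bounded by $C$ and are $(C/\tau)$-Lipschitz in $\theta$.*

*Proof.* Let $F_\theta=\sum_{k\ge0}(P_\theta^k-\mathbf 1\mu_\theta^\top)$, so that $\|F_\theta\|_\infty\le t_{\rm mix}$ in the operator norm. Take $U_\theta(s)=\sum_{s'}F_\theta(s,s')\Psi_\theta(s')$.

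The maps $P_\theta$ and $\Psi_\theta(s)$ are $(C/\tau)$-Lipschitz. So is $\mu_\theta$ in $\ell_1$, by the identity
$$(\mu_{\theta'}-\mu_\theta)^\top=\mu_{\theta'}^\top(P_{\theta'}-P_\theta)F_\theta.$$
Also, $F_\theta+\mathbf 1\mu_\theta^\top=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}$. The formula $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ now gives the Lipschitz bounds for $F_\theta$ and $\Sigma_\theta^{-1}$, and hence for $U_\theta$. ∎

**Lemma 6.** *Let $a\in(0,1]$ and $b>0$. Let $Y_k\ge0$ be $\mathcal F_k$-measurable, and let $m_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[m_k\mid\mathcal F_k]=0$ and $m_k^2\le abY_k$. With probability at least $1-K^2e^{-L}$, for all $0\le j<k\le K$,*
$$\sum_{l=j}^{k-1}(1-a/2)^{k-1-l}\,(m_l-aY_l/2)\le bL .$$

*Proof.* For $x\in[0,1]$, Hoeffding's lemma gives
$$\mathbb E\big[e^{x(m_l-aY_l/2)/b}\mid\mathcal F_l\big]\le e^{(x^2-x)aY_l/(2b)}\le1.$$
Multiply these bounds, apply Markov's inequality, and take a union bound over $(j,k)$. ∎

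### B.2 The Change of Variable

Let $\mathcal F_k$ be the history up to and including $S_k$. Let $\vartheta_k=\theta_{k+1}$ be the parameter used at step $k$, so that
$$\vartheta_{k+1}=\vartheta_k+\beta(w_{k+1}-\vartheta_k).$$
This recursion also defines $\vartheta_K$. Abbreviate $U_k=U_{\vartheta_k}$ and $\hat\Sigma_k=\Sigma_{\vartheta_k}$, and define
$$e_k=w_k-\bar w(\vartheta_k),\qquad u_k=(I-\alpha U_k(S_k))\,e_k,\qquad x_k=\vartheta_k+\frac\beta\alpha\,\hat\Sigma_k^{-1}u_k .$$
The variable $u_k$ removes the Markovian part of the noise. The variable $x_k$ removes the tracking error $e_k$ from the slow recursion. Note that $0.9\|e_k\|\le\|u_k\|\le1.1\|e_k\|$.

We measure the total error by
$$\Delta_k=\|e_k\|+\|\bar w(\vartheta_k)-\theta_*\|+\|\vartheta_k-\theta_*\|,$$
and put $h_k=\eta\tau(\tau+\Delta_k)$. Let $\Omega_k\in\mathcal F_k$ be the event that $\|w_l\|\le5\varrho$ for all $l\le k$.

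**Lemma 7.** *There are martingale differences $\zeta_k$ such that, on $\Omega_k$, we have $\|\zeta_k\|\le C$, $\Delta_k\le C$, and*
$$u_{k+1}=u_k+\alpha\big(-\hat\Sigma_ku_k+\zeta_k+O(h_k)\big),\tag{15}$$
$$x_{k+1}=x_k+\beta\big(\bar w(x_k)-x_k+\hat\Sigma_k^{-1}\zeta_k+O(h_k)\big).\tag{16}$$

*Proof.* Let $\hat\Psi_k$ be the block-diagonal matrix with blocks $\phi^i(S_k,A^i_k)\phi^i(S_k,A^i_k)^\top$. Define
$$\nu_k^i=\phi^i(S_k,A^i_k)\big(R_i+\gamma v^i(S_{k+1})-q^i_{\vartheta_k}(S_k,A^i_k)\big),$$
$$\zeta_k=\nu_k-\big[\hat\Psi_k+U_k(S_{k+1})-U_k(S_k)-\hat\Sigma_k\big]e_k .$$
The vector $\nu_k$ has conditional mean zero by the definition of $q^i_{\vartheta_k}$. The bracket has conditional mean zero by Lemma 5.

Now work on $\Omega_k$. There $\|\vartheta_k\|\le5\varrho$, so $\Delta_k$, $h_k$ and $\zeta_k$ are bounded by $C$. Before projection, $w_{k+1}$ has norm at most $5\varrho+C\alpha\le6\varrho\le M$. The projection is therefore inactive, and (14) gives
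$$w_{k+1}=w_k+\alpha\big(-\hat\Psi_ke_k+\nu_k+O(\mathcal E)\big).$$
We have $\alpha\le h_k$ and $\mathcal E\le h_k$. Since $\|w_k-\vartheta_k\|\le\Delta_k$ and $\beta\le\eta\tau^2\alpha$,
$$\frac{\|\vartheta_{k+1}-\vartheta_k\|}\tau\le\frac\beta\tau(\Delta_k+C\alpha)\le C\alpha h_k.\tag{17}$$
By (14), (17) and Lemma 5,
$$e_{k+1}=e_k+\alpha\big(-\hat\Psi_ke_k+\nu_k+O(h_k)\big),\qquad U_{k+1}(S_{k+1})e_{k+1}=U_k(S_{k+1})e_k+O(h_k).$$
Substituting into the definition of $u_{k+1}$ gives $u_{k+1}-u_k=\alpha(-\hat\Sigma_ke_k+\zeta_k+O(h_k))$. As $e_k=u_k+O(\alpha)$, this proves (15).

For the slow variable,
$$x_{k+1}-x_k=\beta(w_{k+1}-\vartheta_k)+\frac\beta\alpha\hat\Sigma_k^{-1}(u_{k+1}-u_k)+\frac\beta\alpha\big(\hat\Sigma_{k+1}^{-1}-\hat\Sigma_k^{-1}\big)u_{k+1}.$$
The first term is $\beta(\bar w(\vartheta_k)-\vartheta_k+u_k+O(\alpha))$. By (15), the second is $\beta(-u_k+\hat\Sigma_k^{-1}\zeta_k+O(h_k))$, so the terms in $u_k$ cancel. The third is $O(\beta h_k)$ by (17).

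Finally, $\|x_k-\vartheta_k\|\le C\eta\tau^2\Delta_k$. By (14),
$$\|x_k-\vartheta_k\|+\|\bar w(x_k)-\bar w(\vartheta_k)\|\le Ch_k,\tag{18}$$
which gives (16). ∎

### B.3 Analysis of the Inner Loop

**Proposition 2.** *In a regular loop, with probability at least $1-\delta/T$,*
$$\|w_K-\theta_*\|+\|\theta_K-\theta_*\|+\|\bar w(\theta_K)-\theta_*\|\le C\sqrt\eta\,\tau .$$

*Proof.* **Step 1: Drift inequalities.** Let $V_k=V(x_k)$, and define
$$m_k=2\alpha\langle u_k,\zeta_k\rangle\mathbf 1_{\Omega_k},\qquad m_k'=\beta\langle\nabla V(x_k),\hat\Sigma_k^{-1}\zeta_k\rangle\mathbf 1_{\Omega_k}.$$
On $\Omega_k$, squaring (15) and applying Lemma 4 to (16) gives
$$\|u_{k+1}\|^2\le(1-\lambda\alpha)\|u_k\|^2+m_k+C\alpha(h_k^2+\alpha),$$
$$V_{k+1}\le(1-\beta)V_k+m'_k+C\beta(h_k^2+\beta)/\tau^2 .$$
By Condition 1, both $h_k^2+\alpha$ and $(h_k^2+\beta)/\tau^2$ are at most $C\eta(\tau^2+\Delta_k^2)$. Moreover,
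$$m_k^2\le C\alpha^2\|u_k\|^2,\qquad (m'_k)^2\le C\beta^2V_k/\tau^2\le C\alpha\beta V_k.$$

Apply Lemma 6 twice, with $a=\lambda\alpha$ and with $a=\beta$, each time with $b=C\alpha$. Recall that $\alpha L\le\eta\tau^2$ and $\beta\le\lambda\alpha$. Outside an event of probability $\delta/T$, the following hold for all $0\le j<k\le K$ for which $\Omega_{k-1}$ occurs:
$$\|u_k\|^2\le(1-\beta/2)^{k-j}\|u_j\|^2+C\eta\Big(\tau^2+\max_{j\le l<k}\Delta_l^2\Big),\tag{19}$$
$$V_k\le(1-\beta/2)^{k-j}V_j+C\eta\Big(\tau^2+\max_{j\le l<k}\Delta_l^2\Big).\tag{20}$$
We work outside that event from now on.

**Step 2: Boundedness.** Regularity gives $\Omega_0$ and $\|u_0\|\le3.3\varrho$. If $\Omega_{k-1}$ occurs, then (19) with $j=0$ gives
$$\|u_k\|\le3.3\varrho+C\sqrt\eta\le3.6\varrho.$$
Hence $\|e_k\|\le4\varrho$ and $\|w_k\|\le5\varrho$. By induction, $\Omega_K$ occurs. In particular, $\Delta_k\le C$ and $V_k\le C/\tau$ for all $k\le K$.

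**Step 3: Contraction over epochs.** Let $\bar\Delta_j=\max_{j\le k\le K}\Delta_k$ and $\ell=\lceil2\beta^{-1}\log(1/\beta)\rceil$. Then $(1-\beta/2)^\ell\le\beta\le\eta\tau^3$. For $k\ge j+\ell$, inequalities (19) and (20) give
$$\|u_k\|^2+V_k\le C\eta(\tau^2+\bar\Delta_j^2).$$
By (14) and Lemma 4, $\|\bar w(x_k)-\theta_*\|\le C\sqrt{V_k}$. Together with (18), this yields
$$\|w_k-\theta_*\|\le\|e_k\|+\|\bar w(\vartheta_k)-\theta_*\|\le C\sqrt\eta\,(\tau+\bar\Delta_j)\qquad(k\ge j+\ell).$$

For $k\ge j+2\ell$, the iterate $\vartheta_k$ is a convex combination of $w_{j+\ell+1},\dots,w_k$ and $\vartheta_{j+\ell}$, and the last of these has weight at most $\beta$. So $\|\vartheta_k-\theta_*\|$ obeys the same bound, and
$$\bar\Delta_{j+2\ell}\le C\sqrt\eta\,(\tau+\bar\Delta_j).$$

We may assume that the factor $C\sqrt\eta$ here is at most $1/e$. Iterating $r=\lceil\log(1/\beta)\rceil$ times gives
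$$\bar\Delta_{2\ell r}\le C\sqrt\eta\,\tau+C\beta\le C\sqrt\eta\,\tau.$$
By Condition 1, $2\ell r\le12\beta^{-1}\log^2(1/\beta)\le K-1$. Since $\theta_K=\vartheta_{K-1}$, the quantity to be bounded is at most $\Delta_{K-1}+\Delta_K$. ∎

### B.4 Analysis of the Outer Loop

Suppose that loop $t$ is regular and that the conclusion of Proposition 2 holds. Write $\pi=\pi_{\theta_K}$ and $\epsilon_0=\tau/(8H)$. By (14), each of $\Phi^iw^i_K$, $q^i_{\theta_K}$ and $q^i_{\theta_*}$ is within $\epsilon_0$ of $\Phi^i\theta^i_*$ in the sup norm.

**Regularity persists.** Clipping is nonexpansive and fixes $q^i_{\theta_K}$. Therefore
$$\big|v^i_{t+1}(s)-\pi^i(s)^\top G_i(s)\pi^{-i}(s)\big|\le2\epsilon_0.\tag{21}$$
Summing over the players gives $\|v^1_{t+1}+v^2_{t+1}\|_\infty\le\gamma\tau/2+4\epsilon_0=\tau/2$. Also, $\|w_K\|,\|\theta_K\|\le\varrho+1\le2\varrho$. Thus loop $t+1$ is regular.

Loop $0$ is regular. So, with probability at least $1-\delta$, all $T$ loops are regular and satisfy the conclusion of Proposition 2. We work on this event.

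**The auxiliary games are nearly solved.** Fix a state $s$ and omit it from the notation. The policy $\pi_*^i$ is the softmax of $\Phi^i\theta^i_*/\tau$, so its expected score is within $\tau\log A_{\max}$ of the largest score. Hence
$$\max_a\,[G_i\pi^{-i}](a)\le(\pi^i_*)^\top G_i\pi_*^{-i}+\tau\log A_{\max}+2\epsilon_0 .$$
Sum over $i$, and use twice that the entries of $G_1+G_2^\top$ are bounded by $\tau/2$. This gives
$$\max_a\,[G_1\pi^2](a)-\min_b\,[G_1^\top\pi^1](b)\le2\tau\log A_{\max}+\tau+4\epsilon_0\le\Gamma-2\epsilon_0,\tag{22}$$
where $\Gamma=5\tau\log A_{\max}$.

Both $\mathcal B(v^1_t)(s)$ and $(\pi^1)^\top G_1\pi^2$ lie between the two terms on the left of (22). By (21), $\|v^1_{t+1}-\mathcal B(v^1_t)\|_\infty\le\Gamma$. The contraction property of $\mathcal B$ then gives
$$\|v^1_t-v_*\|_\infty\le H\gamma^t+H\Gamma.\tag{23}$$

**Bounding the Nash gap.** Take $t=T-1$, so that $\pi=\pi_{\rm out}$. Let $\hat v\ge v_*$ be the value of player 1's best response to $\pi^2$. Its Bellman equation and (22) give
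$$\hat v(s)\le\mathcal B(v_t^1)(s)+\Gamma+\gamma\|\hat v-v^1_t\|_\infty\le v_*(s)+\Gamma+2\|v^1_t-v_*\|_\infty+\gamma\|\hat v-v_*\|_\infty .$$
Hence $\|\hat v-v_*\|_\infty\le H(\Gamma+2\|v^1_t-v_*\|_\infty)$. The same bound holds for the value of player 2's best response to $\pi^1$. Adding the two bounds and using (23),
$$\mathrm{NG}(\pi_{\rm out})\le2H\big(\Gamma+2H\Gamma+2H\gamma^{T-1}\big)\le H^2\big(4\gamma^{T-1}+30\,\tau\log A_{\max}\big).\qquad∎$$
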